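# Critical dimensions for parametric tests based on multivariate sample spacings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random sample from a smooth parametric family on $\mathbb R^d$, and the analogue of the likelihood ratio test obtained by applying a function $\phi$ to the probabilities of nearest neighbour balls. Its chi-square limit is known under a centring condition on the model. We find all functions $\phi$ for which this limit holds in every regular model. For $d\le3$ there is no restriction. For $4\le d\le7$, a convex $\phi$ works after the addition of exactly one linear term. For $d\ge8$ no convex $\phi$ works, not even for testing a normal variance. Non-convex functions give valid tests in every dimension, but the best Pitman efficiency among them is $(4/5)^{5d/2}$, up to a polynomial factor. Finally, we add linear terms in higher order spacings to the logarithmic criterion. This gives a convex criterion whose test is asymptotically equivalent to the likelihood ratio test in every dimension.

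*Keywords:* Asymptotic bias, generalised spacings estimator, likelihood ratio test, multivariate spacings, Müntz approximation, nearest neighbour, Pitman efficiency.

## 1 Introduction

Suppose that $X_1,\ldots,X_n$ are independent observations in $\mathbb R^d$ with density $f_\eta$, where $\eta\in\Theta\subseteq\mathbb R^p$ is unknown, and that $H_0:\eta=\theta_0$ is to be tested. Let $\mathbb P_\theta$ be the distribution with density $f_\theta$. Let $B_i^{(m)}$ be the closed Euclidean ball centred at $X_i$ whose boundary passes through the $m$th nearest neighbour of $X_i$. The multivariate spacings of order $m$ are
$$\xi_i^{(m)}(\theta)=n\,\mathbb P_\theta\big(B_i^{(m)}\big),\qquad i=1,\ldots,n,$$
and we drop the superscript when $m=1$. Given $\phi:(0,\infty)\to\mathbb R$, put
$$S_{\phi,n}(\theta)=\frac1n\sum_{i=1}^n\phi\big(\xi_i(\theta)\big).\tag{1}$$
A minimiser $\hat\theta_{\phi,n}$ of (1) is called a generalised spacings estimator (GSE). The spacings test rejects $H_0$ when $S_{\phi,n}(\theta_0)-S_{\phi,n}(\hat\theta_{\phi,n})$ is large.

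The usual choices of $\phi$ are convex. Some are listed below, together with the number $\mu_1(\phi)=\int_0^\infty z^{1+2/d}\phi'(z)e^{-z}dz$, whose role will appear in Section 2. It is non-zero in every row.

| $\phi(z)$ | Divergence | $\mu_1(\phi)$, with $a=2/d$ |
|---|---|---|
| $-\log z$ | Kullback–Leibler | $-\Gamma(1+a)$ |
| $-\log z+z-1$ | Kullback–Leibler | $a\Gamma(1+a)$ |
| $(z-1)\log z$ | Jeffreys | $\Gamma'(2+a)+a\Gamma(1+a)$ |
| $(1-\sqrt z)^2$ | Hellinger | $\Gamma(2+a)-\Gamma(3/2+a)$ |
| $(z-1)^2$ | Chi-square | $2(1+a)\Gamma(2+a)$ |

Estimation by univariate spacings goes back to Cheng and Amin (1983) and Ranneby (1984). Ghosh and Jammalamadaka (2001) treated general convex $\phi$, and Ekström (2013) obtained chi-square limits for the associated tests. Ranneby et al. (2005) carried the estimator over to nearest neighbour balls. Consistency of the multivariate GSE was studied by Kuljus and Ranneby (2015) and Kuljus et al. (2025).

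Kuljus and Ranneby (2020) proved that the multivariate GSE is asymptotically normal around the minimiser $\theta_0^{(n)}$ of $\mathbb E S_{\phi,n}(\theta)$, which need not be the true parameter. Singh and Misra (2021, Theorem 5) introduced the multivariate test and derived its chi-square limit under the assumption $\sqrt n(\theta_0^{(n)}-\theta_0)\to0$. They noted that this assumption can be hard to check, and that their class contains no asymptotically efficient multivariate test.

The dimension is not restricted in these statements. This raises a question: in which dimensions can $\phi$ be chosen so that the chi-square calibration is right for every regular model, and how much power does that choice cost? The goal of this article is to answer it. We show that a convex choice exists if and only if $d\le7$. Without convexity a choice always exists, but its efficiency decays exponentially in $d$, and we find the exact exponent. We then construct a fully efficient test from spacings of several orders.

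The closest work outside the spacings literature concerns entropy estimation. Delattre and Fournier (2017) expanded the bias of the Kozachenko–Leonenko estimator in powers of $n^{-2/d}$, and found it negligible for $d\le3$. Berrett et al. (2019) cancelled such terms by weighting neighbours of different orders; see also Sricharan et al. (2013). Our Lemma 2 is an expansion of this type, and the weights in Section 3 use the same idea. The large $d$ limit of the nearest neighbour covariance kernel was studied by Schilling (1983); Lemma 5 gives a version that is uniform in $\phi$. To our knowledge, the characterisation of valid functions, the obstruction at $d=8$, the efficiency exponent and the test of Section 3 are new.

Throughout, $\chi^2_p(\delta)$ is the chi-square law with $p$ degrees of freedom and non-centrality $\delta$. The variable $Z_s$ is gamma with shape $s$ and scale $1$, and $Z=Z_1$. The unit ball of $\mathbb R^d$ has volume $V_d$, and
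$$J=\lfloor d/4\rfloor,\qquad a_j=2j/d .$$
We write $P=\mathbb P_{\theta_0}$ and $f=f_{\theta_0}$. The score is $g=\nabla_\theta\log f_\theta|_{\theta=\theta_0}$, and the Fisher information is $I=\int gg^t\,dP$.

Section 2 treats validity and efficiency of the tests based on (1). Section 3 gives the efficient test, Section 4 gives examples, and Section 5 is a discussion. Proofs are collected in the Appendix.

## 2 Tests Based on Nearest Neighbour Spacings

Put
$$q(z)=z\phi'(z),\qquad b_\phi=\mathbb E\big(Z^2\phi''(Z)\big),\qquad \mu_j(\phi)=\mathbb E\big(Z^{a_j}q(Z)\big).$$
Let $v(x)=V_d\|x\|^d$, and let $\beta(s,t,x)$ be the volume of $\{y:v(y)\le s,\ v(y-x)\le t\}$. The variance constant of Kuljus and Ranneby (2020) is
$$\sigma_q^2=q(0)^2+2q(0)\int_0^\infty k(0,t)\,dq(t)+\int_0^\infty\!\!\int_0^\infty k(s,t)\,dq(s)\,dq(t),\tag{2}$$
where
$$k(s,t)=e^{-s\vee t}-(s\vee t)e^{-s-t}+e^{-s-t}\int_{v(x)\ge s\vee t}\big(e^{\beta(s,t,x)}-1\big)dx .$$
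The statistic of Singh and Misra (2021) is
$$\tilde T_{\phi,n}=\frac{2nb_\phi}{\sigma_q^2}\Big(S_{\phi,n}(\theta_0)-S_{\phi,n}(\hat\theta_{\phi,n})\Big).$$

We take minima over a closed ball $\Theta_0$ centred at $\theta_0$. Its radius is fixed and sufficiently small, depending on the model and on $\phi$. If the minimiser over $\Theta$ is consistent, as Singh and Misra assume, the two versions agree with probability tending to one. Minimising over $\Theta$ can only increase the statistic, so our conclusions about excessive Type-I error hold for that version without any consistency assumption.

### 2.1 Main Results

We use the following assumptions.

**(A1)** The point $\theta_0$ is interior to $\Theta$. For $\theta$ near $\theta_0$ and all $x\in\mathbb R^d$, $f_\theta(x)$ is positive and infinitely differentiable in $(\theta,x)$. The density $f$ is bounded and $I$ is positive definite.

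**(A2)** For every $r<\infty$ there is a neighbourhood $N$ of $\theta_0$ such that
$$W=\sup_{\theta\in N}\Big\{\frac f{f_\theta}+\sum_{0\le|\nu|\le3}\frac{|\partial_\theta^\nu f_\theta|}{f}\Big\}\in L^r(P).$$

**(A3)** There are $\gamma\in(1/2,1)$ and a function $\omega\ge1$ with $\int\omega^rf^{1-\gamma}dx<\infty$ for every $r$, such that the following holds. On the unit ball centred at any $x$, the score $g$ and all space derivatives of $g$ and $\log f$ of orders $1,\ldots,2J+2$ are bounded by $\omega(x)$.

**(A4)** The function $\phi$ is three times continuously differentiable, and $|z^l\phi^{(l)}(z)|\le C(1+z)^C$ for $l=1,2,3$ and some $C$. Also, $q$ has bounded variation on $(0,1]$, and $b_\phi>0$.

A model satisfying (A1)–(A3) is called *regular*. The normal family with unknown mean and covariance matrix is regular, with $\omega$ a polynomial. Assumption (A4) holds for all the functions in the table, and it does not require convexity. Under (A4), integration by parts gives
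$$b_\phi=\mathbb E\big((Z-2)q(Z)\big).\tag{3}$$

The first result describes the test when no centring condition is imposed.

**Theorem 1.** *Suppose that (A1)–(A4) hold. Then $\sigma_q^2\ge b_\phi^2$. There are vectors $c_1,\ldots,c_J\in\mathbb R^p$, given by (8) and not depending on $\phi$, with the following properties.*

*(a) If $\mu_j(\phi)c_j=0$ for all $j\le J$, then for every $\Delta\in\mathbb R^p$, under $\eta_n=\theta_0+\Delta n^{-1/2}$,*
$$\tilde T_{\phi,n}\xrightarrow{d}\chi^2_p\big(e_d(\phi)\,\Delta^tI\Delta\big),\qquad e_d(\phi)=b_\phi^2/\sigma_q^2 .$$

*(b) Otherwise, let $j$ be the smallest index with $\mu_j(\phi)c_j\ne0$, and put $\delta=\mu_j(\phi)^2c_j^tI^{-1}c_j/\sigma_q^2>0$. Under $H_0$, if $d=4j$ then $\tilde T_{\phi,n}\xrightarrow{d}\chi_p^2(\delta)$. If $d>4j$ then*
$$n^{4j/d-1}\,\tilde T_{\phi,n}\xrightarrow{p}\delta\qquad\text{and}\qquad n^{2j/d}(\hat\theta_{\phi,n}-\theta_0)\xrightarrow{p}-\frac{\mu_j(\phi)}{b_\phi}I^{-1}c_j .$$

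Call a function $\phi$ satisfying (A4) *valid in dimension $d$* if $\tilde T_{\phi,n}\xrightarrow{d}\chi_p^2$ under $H_0$ for every regular model on $\mathbb R^d$.

**Theorem 2.** *A function $\phi$ satisfying (A4) is valid in dimension $d$ if and only if*
$$\int_0^\infty z^{1+2j/d}\phi'(z)e^{-z}dz=0\qquad\text{for all integers }1\le j\le d/4.\tag{4}$$

Replacing $\phi(z)$ by $\phi(z)+cz$ has no effect on a test based on simple univariate spacings, because those spacings add up to one. Nearest neighbour balls do not partition the space, so here the constant $c$ can be used to meet one of the conditions (4). A convex function can never meet two of them.

**Theorem 3.** *Let $\phi$ be convex and satisfy (A4).*

*(a) If $d\le3$, then $\phi$ is valid.*

*(b) If $4\le d\le7$, then $\phi(z)+cz$ is valid for exactly one $c$, namely $c=-\mathbb E\,\phi'(Z_{2+2/d})$.*

*(c) If $d\ge8$, then $\phi$ is not valid. For testing $\theta=1$ in the model $N_d(0,\theta^2\,\mathrm{Id})$, the limiting Type-I error rate exceeds the nominal level if $d=8$, and equals one if $d\ge9$.*

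By the table, none of the usual functions is valid for $d\ge4$. Passing to spacings of a fixed higher order does not remove the obstruction in (c).

**Corollary 1.** *Let $d\ge9$, let $m$ be fixed, and let $\phi$ be convex and satisfy (A4). Put $S(\theta)=n^{-1}\sum_i\phi(\xi_i^{(m)}(\theta))$. In the normal model of Theorem 3(c), $n\{S(\theta_0)-\min S\}\xrightarrow{p}\infty$ under $H_0$.*

### 2.2 Efficiency of Valid Tests

By Theorem 1(a), $e_d(\phi)$ is the Pitman efficiency of a valid test relative to the likelihood ratio test (LRT). Define
$$e_d^*=\sup\{e_d(\phi):\phi\text{ is valid in dimension }d\},$$
where non-convex functions are allowed. For $d\le3$, the function $\phi=-\log$ is valid and has $b_\phi=\sigma_q^2=1$, so $e_d^*=1$. For large $d$ the conditions (4) are very costly.

**Theorem 4.** *There are absolute constants $0<C_1<C_2<\infty$ such that, for all sufficiently large $d$,*
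$$C_1\Big(\frac45\Big)^{5d/2}\le e_d^*\le C_2\,d^3\Big(\frac45\Big)^{5d/2}.$$

Thus, to match the local power of the LRT, the best valid tests based on (1) need about $1.747^d$ times as many observations.

## 3 An Efficient Test Based on Higher Order Spacings

Let $d\ge4$. We keep the logarithm for the nearest neighbour balls and cancel its bias with linear terms in larger balls. A larger ball has a larger bias, so a small coefficient suffices and little variance is added.

For a positive integer $m$, let $w_1,\ldots,w_J$ solve
$$\sum_{l=1}^Jw_l\,\frac{\Gamma(lm+1+a_j)}{\Gamma(lm+1)}=\Gamma(1+a_j),\qquad j=1,\ldots,J.\tag{5}$$
These weights depend only on $d$ and $m$. Define
$$S_n^*(\theta)=\frac1n\sum_{i=1}^n\Big\{-\log\xi_i(\theta)+\sum_{l=1}^J\frac{w_l}{lm}\,\xi_i^{(lm)}(\theta)\Big\}.$$
This is a convex function of the spacings, whatever the signs of the weights. Let $\hat\theta_n^*$ be its minimiser, and put $T_n^*=2n\{S_n^*(\theta_0)-S_n^*(\hat\theta_n^*)\}$.

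**Theorem 5.** *Suppose that (A1)–(A3) hold, and that $m\to\infty$ with $\log m=o(\log n)$.*

*(a) For large $m$, system (5) has a unique solution. There is a constant $C_d$ such that, almost surely, $\sup_{\theta}|S_n^*(\theta)-S_{-\log,n}(\theta)|\le C_d\,m^{-2/d}$.*

*(b) For every $\Delta\in\mathbb R^p$, under $\eta_n=\theta_0+\Delta n^{-1/2}$,*
$$\sqrt n(\hat\theta_n^*-\eta_n)\xrightarrow{d}N(0,I^{-1})\qquad\text{and}\qquad T_n^*\xrightarrow{d}\chi^2_p(\Delta^tI\Delta).$$

The proof shows that $T_n^*$ differs from the score statistic by $o_p(1)$, as does the LRT statistic. The bound in (a) holds on all of $\Theta$. Hence a global minimiser of $S_n^*$ is consistent whenever approximate minimisers of $S_{-\log,n}$ are.

## 4 Examples

*Example 1.* Consider the mean of a normal distribution with known covariance matrix, the multivariate model simulated by Singh and Misra (2021). The density is even about $\theta_0$ and the score is odd. So the left side of (7) below vanishes, all $c_j$ are zero, and Theorem 1(a) applies in every dimension. This model cannot reveal the bias.

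*Example 2.* Consider $H_0:\theta=1$ in the model $N_d(0,\theta^2\,\mathrm{Id})$, with $d\ge4$. Here $I=2d$, and the proof of Theorem 3 gives
$$c_1=-2\,\Gamma(1+d/2)^{2/d}\Big(\frac d{d-2}\Big)^{1+d/2}.\tag{6}$$
For $d=4$ and $\phi=-\log$, we have $c_1^2=512$ and $\mu_1(\phi)^2=\pi/4$. Therefore, under $H_0$,
$$\tilde T_{-\log,n}\xrightarrow{d}\chi_1^2(16\pi).$$
The test of nominal level $0.05$ has a limiting Type-I error rate above $0.9999$.

*Example 3.* For $4\le d\le7$, the only valid member of the family $-\log z+cz$ is
$$\phi(z)=-\log z+\frac d{d+2}\,z .$$
It lies between the two customary choices $c=0$ and $c=1$. In these dimensions, the criterion of Section 3 has the single weight $w_1=\prod_{i=1}^m id/(id+2)$, and for $m=1$ it reduces to this function.

## 5 Discussion

Tests based on nearest neighbour spacings have two critical dimensions. At $d=4$ the bias of the GSE reaches the order of its standard deviation, and a linear term in $\phi$ is needed. At $d=8$ a second bias term reaches that order, and no convex $\phi$ cancels both. Giving up convexity restores the level at an exponential cost in power. Combining spacings of several orders restores both the level and the power.

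The results concern Euclidean balls, smooth positive densities and simple null hypotheses. In Section 2 the function $\phi$ may depend on $d$ but not on $n$. We have not determined the polynomial factor in Theorem 4. All statements are asymptotic in $n$ with $d$ fixed. In particular, Theorem 5 does not say how to choose $m$ for a given sample, and the sample sizes it needs may be very large when $d$ is large.

## Appendix

Unless stated otherwise, probabilities are computed under $H_0$. Constants $C$ may change from line to line and do not depend on $n$, $m$, $x$ or $u$. The norm of $L^r(P)$ is $\|\cdot\|_r$, and vectors are treated coordinatewise.

Put $U_i^{(m)}=P(B_i^{(m)})$, $U_i=U_i^{(1)}$ and $\xi_i=nU_i$. Given $X_i$, the variables $U_i^{(1)}<\cdots<U_i^{(n-1)}$ are uniform order statistics. Hence they are independent of $X_i$, and $U_i^{(m)}\sim\mathrm{Beta}(m,n-m)$.

For $0<u<1$, let $B(x;u)$ be the ball centred at $x$ with $P$-measure $u$. Define
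$$A_uh(x)=\frac1u\int_{B(x;u)}h\,dP,\qquad h^*(x)=\sup_{0<u<1}A_u|h|(x).$$
The maximal inequality for Radon measures gives $\|h^*\|_r\le C_{d,r}\|h\|_r$ for $1<r<\infty$ (Mattila 1995, Theorem 2.19). By (A2), the functions $g$ and $h_0=\nabla^2_\theta f_\theta|_{\theta_0}/f$ belong to every $L^r(P)$ and have mean zero.

The first lemma combines the cone argument of Stone (1977) with the Efron–Stein inequality.

**Lemma 1.** *There is $\kappa_d<\infty$ such that each $y\in\mathbb R^d$ lies in at most $\kappa_dm$ of the balls $B_i^{(m)}$ with $X_i\ne y$. If $\psi(x,u)$ is measurable, $m\le n-2$ and $\psi_l=\psi(X_1,U_1^{(l)})$, then*
$$\frac1n\operatorname{Var}\sum_{i=1}^n\psi\big(X_i,U_i^{(m)}\big)\le2\,\mathbb E\psi_m^2+2\kappa_dm^2\,\mathbb E(\psi_{m+1}-\psi_m)^2 .$$

*Proof.* Cover $\mathbb R^d$ by $\kappa_d$ cones with apex $y$ and angular diameter less than $\pi/3$. Fix a cone. Among its sample points other than $y$ whose balls contain $y$, let $X_i$ be the farthest from $y$. The others are strictly closer to $X_i$ than $y$ is, so there are at most $m-1$ of them. This proves the first claim.

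Let $F$ be the sum, and let $F_j$ be the same sum computed after deleting $X_j$. The Efron–Stein inequality gives $\operatorname{Var}F\le\sum_j\mathbb E(F-F_j)^2$. Deleting $X_j$ removes the $j$th term. It also replaces $U_i^{(m)}$ by $U_i^{(m+1)}$ for the at most $\kappa_dm$ indices $i\ne j$ with $X_j\in B_i^{(m)}$. Each $i$ is affected by exactly $m$ indices $j$. The Cauchy–Schwarz inequality now gives the bound. ∎

**Lemma 2.** *Under (A1)–(A3) there are $\varepsilon>0$ and vectors $c_j$ such that, uniformly in $0<u<1$,*
$$\int A_ug\,dP=\sum_{j=1}^Jc_ju^{a_j}+O(u^{1/2+\varepsilon}),\tag{7}$$
*and $\|A_ug-g\|_2=O(u^\varepsilon)$.*

*Proof.* Since $f$ is bounded and $2J+2>d/2$, we may decrease $\gamma$ so that $d/2<d\gamma\le2J+2$. Fix $x$ and write $\omega=\omega(x)$. Define the even functions
$$H(r)=\frac1{V_d}\int_{\|y\|\le1}\frac{f(x+ry)}{f(x)}dy,\qquad G(r)=\frac1{V_d}\int_{\|y\|\le1}\frac{(gf)(x+ry)}{f(x)}dy .$$
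Put $t=\{u/(V_df(x))\}^{1/d}$. The radius $r$ of $B(x;u)$ solves $rH(r)^{1/d}=t$, and $A_ug(x)=G(r)/H(r)$.

By (A3), there is a small constant $c>0$ for which the following hold on $|r|\le2c/\omega$. We have $1/2\le H\le2$. The derivatives of $G$ and $H$ up to order $2J+2$ are bounded by $C\omega^C$. The odd function $rH(r)^{1/d}$ has derivative in $[1/2,2]$.

Hence $A_ug(x)$ extends to an even function of $t$ on $|t|\le c/\omega$, whose derivatives up to order $2J+2$ are bounded by $C\omega^C$. Taylor's formula gives coefficients $\rho_j(x)$, with $|\rho_j|\le C\omega^C$, such that
$$R_u(x):=A_ug(x)-g(x)-\sum_{j=1}^J\rho_j(x)t^{2j}$$
satisfies $|R_u|\le C\omega^Ct^{2J+2}\le C\omega^Ct^{d\gamma}$ on the set $E_u=\{x:t\le c/\omega\}$. Note that (A3) gives $\int\omega^Ct^{d\gamma}dP=O(u^\gamma)$.

Outside $E_u$ we have $\omega t>c$. Since $2J<d\gamma$, both $1$ and $|\rho_j|t^{2j}$ are at most $C\omega^Ct^{d\gamma}$ there. In particular $P(E_u^c)=O(u^\gamma)$, and Hölder's inequality gives, for every $s>1$,
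$$\int_{E_u^c}|A_ug-g|\,dP\le\big\|g^*+|g|\big\|_s\,P(E_u^c)^{1-1/s}=O(u^{\gamma(1-1/s)}).$$
Taking $s$ large, we obtain $\|R_u\|_1=O(u^{1/2+\varepsilon})$. This proves (7), with the absolutely convergent integrals
$$c_j=V_d^{-a_j}\int\rho_j(x)f(x)^{1-a_j}dx .\tag{8}$$
It also gives $\|A_ug-g\|_1=O(u^{\min(2/d,1/2)})$. The norms $\|A_ug-g\|_3$ are bounded, and $\|h\|_2^4\le\|h\|_1\|h\|_3^3$. The last claim follows after decreasing $\varepsilon$. ∎

**Lemma 3.** *Under (A1)–(A4), the vectors*
$$Q_n=n^{-1/2}\sum_iq(\xi_i)g(X_i),\qquad L_n=n^{-1/2}\sum_ig(X_i)$$
*converge jointly to a centred normal pair, with covariance matrices $\sigma_q^2I$ and $I$ and cross-covariance $-b_\phi I$. In particular $\sigma_q^2\ge b_\phi^2$.*

*Proof.* We use two published results.

(i) Kuljus and Ranneby (2020, Proposition 3 in the arXiv version). Let $f$ be positive, bounded and continuous. Let $q$ have bounded variation on bounded intervals, with $\int_1^\infty(te^{-t})^{1/2}|dq(t)|<\infty$. If $h$ is continuous with mean zero and variance $\tau^2<\infty$, then $n^{-1/2}\sum_iq(\xi_i)h(X_i)\xrightarrow{d}N(0,\sigma_q^2\tau^2)$.

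(ii) Chatterjee (2008, Theorem 3.4). Let $Y_n=n^{-1/2}\sum_iY_{n,i}$, where $Y_{n,i}$ is a function of $X_i$ and its nearest neighbour. Suppose that $\mathbb E|Y_{n,i}|^r$ is bounded for some $r>8$, and that $\operatorname{Var}Y_n$ is bounded away from zero. Then the standardised $Y_n$ converges to $N(0,1)$.

Let $Y_n$ be a linear combination of the coordinates of $(Q_n,L_n)$. It has mean zero, and its variance is bounded by Lemma 1. Along any subsequence on which the variance tends to a limit $s^2$, we have $Y_n\xrightarrow{d}N(0,s^2)$. This follows from (ii) if $s>0$ and is trivial if $s=0$. Comparison with (i) shows that $\mathbb EQ_nQ_n^t\to\sigma_q^2I$. It remains to find the limit of $\mathbb EQ_nL_n^t$.

Let $X_1'$ be the nearest neighbour of $X_1$. Given $X_1$ and $X_1'$, each remaining point has law $P$ conditioned on the complement of $B_1$. Since $g$ has mean zero,
$$\mathbb EQ_nL_n^t=\mathbb E\Big[q(\xi_1)g(X_1)\Big\{g(X_1)+g(X_1')-\frac{(n-2)U_1}{1-U_1}A_{U_1}g(X_1)\Big\}^t\Big].$$
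By continuity, $g(X_1')$ and $A_{U_1}g(X_1)$ tend to $g(X_1)$ in probability. Every factor has moments of each fixed order that stay bounded as $n\to\infty$. For $g(X_1')$ this holds because Lemma 1 gives $\mathbb E|g(X_1')|^r\le\kappa_d\|g\|_r^r$. The limit is therefore $\mathbb E[q(Z)(2-Z)]\,I$, which equals $-b_\phi I$ by (3). ∎

**Lemma 4.** *Let $S_n$ be random functions with $D_n:=\nabla S_n(\theta_0)\xrightarrow{p}0$ and $\nabla^2S_n(\theta_0)\xrightarrow{p}bI$, where $b>0$. Suppose that, with probability tending to one, their third derivatives are bounded by a fixed constant on a fixed neighbourhood of $\theta_0$. If $\Theta_0$ is small enough, the minimiser $\hat\theta$ over $\Theta_0$ satisfies*
$$\hat\theta-\theta_0=-(bI)^{-1}D_n+o_p(\|D_n\|),\qquad 2b\{S_n(\theta_0)-S_n(\hat\theta)\}=(1+o_p(1))\,D_n^tI^{-1}D_n .$$

*Proof.* With probability tending to one, $\nabla^2S_n\ge bI/2$ on $\Theta_0$. On this event, $S_n(\hat\theta)\le S_n(\theta_0)$ forces $\|\hat\theta-\theta_0\|\le C\|D_n\|$. So $\hat\theta$ is an interior stationary point with probability tending to one. Both formulas follow from Taylor's theorem. ∎

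***Proof of Theorem 1.*** We verify the conditions of Lemma 4 for $S_{\phi,n}$.

*Gradient.* We have $D_n=n^{-1}\sum_iq(\xi_i)A_{U_i}g(X_i)$. Thus
$$\sqrt nD_n-Q_n=n^{-1/2}\sum_i\psi(X_i,U_i),\qquad\psi(x,u)=q(nu)\{A_ug(x)-g(x)\}.$$
By Lemmas 1 and 2, the variance of this difference is $O(n^{-2\varepsilon})$. The density of $\xi_1$ is $(1-1/n)(1-z/n)_+^{n-2}$, which differs from $e^{-z}$ by at most $Cn^{-1}(1+z^2)e^{-z}$. Hence $\mathbb E[q(\xi_1)\xi_1^{a_j}]=\mu_j(\phi)+O(1/n)$. Computing the mean of the difference from (7), we obtain
$$\sqrt nD_n=Q_n+\sum_{j=1}^J\mu_j(\phi)\,c_j\,n^{1/2-2j/d}+o_p(1).\tag{9}$$

*Hessian.* The matrix $\nabla^2S_{\phi,n}(\theta_0)$ is the average over $i$ of
$$\xi_i^2\phi''(\xi_i)\,A_{U_i}g(X_i)\,A_{U_i}g(X_i)^t+q(\xi_i)\,A_{U_i}h_0(X_i).$$
Its variance tends to zero by Lemma 1 and the maximal inequality. By continuity and uniform integrability, its mean tends to $b_\phi I+\mathbb Eq(Z)\int h_0\,dP=b_\phi I$.

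*Third derivatives.* Write $\xi_i(\theta)=\xi_i\lambda_i(\theta)$, where $\lambda_i(\theta)=A_{U_i}(f_\theta/f)(X_i)$. For $\theta\in N$ and $|\nu|\le3$ we have $|\partial^\nu\lambda_i|\le W^*(X_i)$. Jensen's inequality also gives $1/\lambda_i\le W^*(X_i)$.

A third derivative of $\phi(\xi_i(\theta))$ is a sum of terms $\xi_i(\theta)^l\phi^{(l)}(\xi_i(\theta))$, with $1\le l\le3$, each multiplied by $l$ factors of the form $\partial^\nu\lambda_i/\lambda_i$. It is therefore bounded on $N$ by $C\{(1+\xi_i)W^*(X_i)\}^K$, where $K\ge1$ depends only on $\phi$. Choose $N$ so that $W\in L^{2K}(P)$. The average of these bounds has bounded mean and, by Lemma 1, variance $O(1/n)$.

Lemma 4 now applies and gives
$$\tilde T_{\phi,n}=(1+o_p(1))\,\sigma_q^{-2}\,nD_n^tI^{-1}D_n .$$
Together with (9), Lemma 3 and the first formula of Lemma 4, this proves (b), and also (a) for $\Delta=0$.

By (A1) and (A2), $\sqrt{f_\theta}$ is continuously differentiable in $\theta$ and the information is continuous. So the log likelihood ratio of $\eta_n$ to $\theta_0$ is $\Delta^tL_n-\Delta^tI\Delta/2+o_p(1)$ (van der Vaart 1998, Lemma 7.6 and Theorem 7.2). By Le Cam's third lemma, $Q_n\xrightarrow{d}N(-b_\phi I\Delta,\sigma_q^2I)$ under $\eta_n$. The remainders stay negligible by contiguity, and (a) follows. ∎

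Let $\mathcal L$ be the Laplacian. Let $\mathsf S_rh(x)$ and $\mathsf B_rh(x)$ be the uniform averages of a smooth function $h$ over the sphere and the ball of radius $r$ about $x$. The next two proofs use their Taylor expansions in $r$, known as Pizzetti's formulas:
$$\mathsf S_rh\sim\sum_{l\ge0}s_lr^{2l}\mathcal L^lh,\qquad \mathsf B_rh\sim\sum_{l\ge0}\frac{d\,s_l}{d+2l}r^{2l}\mathcal L^lh,\qquad s_l^{-1}=2^l\,l!\prod_{i=0}^{l-1}(d+2i).\tag{10}$$

***Proof of Theorem 2.*** Sufficiency follows from Theorem 1(a). For necessity, by Theorem 1(b) it is enough to find one regular model in which $c_1,\ldots,c_J$ are all non-zero.

Let $f_*$ be a smooth positive density that equals $1$ on a small open ball $O$ and is a multiple of the standard normal density outside a compact set. Take $h\in C_c^\infty(O)$ with $h\ne0$ and $\int h\,dx=0$. The model $f_\theta=f_*+\theta h$ is regular at every small $\theta$, with score $h/f_\theta$. Let $M(\theta,t)$ be the left side of (7) when the null value is $\theta$ and $u=V_dt^d$.

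Fix a compact neighbourhood $K\subset O$ of the support of $h$. A ball centred outside $K$ that meets this support has probability bounded away from zero. So for small $t$ only points of $K$ contribute, and
$$M(\theta,t)=\int_K(1+\theta h)\,\frac{\mathsf B_rh}{1+\theta\,\mathsf B_rh}\,dx ,$$
where $r=r(\theta,t,x)$ solves $r\{1+\theta\,\mathsf B_rh(x)\}^{1/d}=t$. By the implicit function theorem, $M$ extends to a smooth function near $(0,0)$. By (7), its Taylor coefficient of $t^{2j}$ is $V_d^{a_j}c_j(\theta)$ for $j\le J$.

At $\theta=0$ we have $r=t$ and $\partial_\theta r=-t\,\mathsf B_th/d$. Since $r\,\partial_r\mathsf B_rh=d(\mathsf S_rh-\mathsf B_rh)$, it follows that
$$\partial_\theta M(0,t)=\int(h-\mathsf S_th)\,\mathsf B_th\,dx .$$
By (10) and integration by parts,
$$V_d^{a_j}c_j'(0)=-\Big(\sum_{l=0}^{j-1}\frac{d\,s_l\,s_{j-l}}{d+2l}\Big)\int h\,\mathcal L^jh\,dx .$$
The sum is positive, and $(-1)^j\int h\,\mathcal L^jh\,dx>0$ by Plancherel's theorem. Thus $c_j'(0)\ne0$ for every $j\le J$. Any sufficiently small non-zero null value $\theta_0$ gives the required model. ∎

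***Proof of Theorem 3.*** Part (a) is Theorem 2 with $J=0$. Next, observe that
$$\mu_j(\phi)=\Gamma(2+a_j)\,\mathbb E\,\phi'(Z_{2+a_j}).$$
Adding $cz$ to $\phi$ preserves (A4) and adds $c$ to the last expectation. Since $J=1$ for $4\le d\le7$, this proves (b).

The function $\phi'$ is non-decreasing, and it is not constant because $b_\phi>0$. For $s'>s$, the variable $Z_{s'}$ is distributed as $Z_s$ plus an independent gamma variable. Hence $\mathbb E\,\phi'(Z_s)$ is strictly increasing in $s\ge2$, and $\mu_1(\phi)$ and $\mu_2(\phi)$ cannot both vanish. By Theorem 1(b), part (c) will follow once we show that $c_1\ne0$ and $c_2\ne0$ in the normal model.

Put $y=\|x\|^2$ and $\ell_l(y)=\mathcal L^lf/f$. Then $g=\ell_1=y-d$, so $gf=\mathcal Lf$. Direct differentiation gives $\ell_{l+1}-\ell_1\ell_l=4y\ell_l''+(2d-4y)\ell_l'$. In particular,
$$\ell_2-\ell_1^2=2d-4y,\qquad\ell_3-\ell_1\ell_2=-8y^2+12(d+2)y-4d(d+2).$$
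In the notation of Lemma 2, formula (10) yields $H=1+h_1r^2+O(r^4)$ and $G-gH=\alpha_1r^2+\alpha_2r^4+O(r^6)$, where
$$h_1=\frac{y-d}{2(d+2)},\qquad\alpha_1=\frac{d-2y}{d+2},\qquad\alpha_2=\frac{-2y^2+3(d+2)y-d(d+2)}{2(d+2)(d+4)} .$$
Since $r^2=t^2-(2/d)h_1t^4+O(t^6)$, we get
$$\rho_1=\frac{d-2y}{d+2},\qquad\rho_2=\alpha_2-\Big(1+\frac2d\Big)h_1\alpha_1=\frac{4y^2-3dy+d^2}{d(d+2)(d+4)} .$$
The last numerator has negative discriminant. So $\rho_2>0$ everywhere, and $c_2>0$ by (8).

With $\tau=d/(d-2)$, the function $f^{1-2/d}$ is $2\pi\tau^{d/2}$ times the $N_d(0,\tau\,\mathrm{Id})$ density. Under that density the mean of $\rho_1$ is $(d-2d\tau)/(d+2)=-\tau$. Since $V_d^{-2/d}=\Gamma(1+d/2)^{2/d}/\pi$, formula (8) gives (6), and $c_1<0$. ∎

***Proof of Corollary 1.*** Repeat the gradient, Hessian and third derivative steps in the proof of Theorem 1, with $U_i^{(m)}$ and $Z_m$ in place of $U_i$ and $Z$. The analogue of $Q_n$ is $O_p(1)$ by Lemma 1. The constant $b_\phi$ becomes $\mathbb E(Z_m^2\phi''(Z_m))>0$, and $\mu_j(\phi)$ becomes a positive multiple of $\mathbb E\,\phi'(Z_{m+1+a_j})$.

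As above, the latter cannot vanish for both $j=1$ and $j=2$. Hence $n^{2j/d}D_n$ has a non-zero limit in probability for $j=1$ or $j=2$. Since $d\ge9$, we get $n\|D_n\|^2\xrightarrow{p}\infty$, and Lemma 4 completes the proof. ∎

For Theorem 4 we need to control $\sigma_q^2$ uniformly in $q$. Write $\|q\|_Z^2=\mathbb E\,q(Z)^2$.

**Lemma 5.** *There is $d_0$ such that $\frac14\|q\|_Z^2\le\sigma_q^2\le8\|q\|_Z^2$ for all $d\ge d_0$ and all $\phi$ satisfying (A4).*

*Proof.* Put $\bar q=\mathbb Eq(Z)$ and $\zeta=\mathbb E[(Z-1)q(Z)]=\int_0^\infty te^{-t}dq(t)$. By (3), $b_\phi=\zeta-\bar q$. Let
$$D(v)=\int_v^\infty e^{-t}dq(t)=\int_v^\infty q(t)e^{-t}dt-q(v)e^{-v}.$$
The Cauchy–Schwarz inequality gives $\int_0^\infty D^2\le4\|q\|_Z^2$. Substituting $s\vee t=s+t-s\wedge t$ in the second term of $k(s,t)$, we find from (2) that
$$\sigma_q^2=\|q\|_Z^2-2\bar q\zeta+\int_0^\infty D(v)^2dv+\Omega,\tag{11}$$
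where
$$\Omega=\int_{\mathbb R^d}\iint_{[0,v(x)]^2}\Lambda(s,t,x)\,dq(s)\,dq(t)\,dx,\qquad\Lambda=e^{-s-t}(e^\beta-1).$$
We claim that, uniformly in $q$,
$$\Omega=\zeta^2+o(1)\|q\|_Z^2\qquad\text{as }d\to\infty.\tag{12}$$

Granting this, (11) becomes
$$\sigma_q^2=\operatorname{Var}q(Z)+b_\phi^2+\int_0^\infty D^2+o(1)\|q\|_Z^2 .$$
We have $b_\phi^2\le2\|q\|_Z^2$, which gives the upper bound. Also $\zeta^2\le\operatorname{Var}q(Z)$ and $\bar q^2\le2\zeta^2+2b_\phi^2$. Hence $\|q\|_Z^2\le3\{\operatorname{Var}q(Z)+b_\phi^2\}$, which gives the lower bound.

It remains to prove (12). Let $d\ge2$ and $x\ne0$, and let subscripts on $\beta$ and $\Lambda$ denote partial derivatives. The function $\beta(\cdot,\cdot,x)$ is the distribution function of the image of Lebesgue measure under $y\mapsto(v(y),v(y-x))$. This map has rank two off a line, so the image has a density $\beta_{st}\ge0$. Moreover, $\beta_s\in[0,1]$ is the probability that $v(Y-x)\le t$ when $Y$ is uniform on the sphere $\{v=s\}$. We need three facts.

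1. If $v(x)\ge s\vee t$, then $\beta\le(s\wedge t)/2\le(s+t)/4$. Indeed, each of the two balls lies in a half-space whose boundary passes through the centre of the other.

2. For fixed $s,t>0$, the functions $\beta$, $\beta_s$ and $\beta_t$ tend to zero as $d\to\infty$, uniformly on $\{v(x)\ge s\vee t\}$. Indeed, the ratio of the two radii tends to one. So for large $d$, the event $v(Y-x)\le t$ forces the cosine of the angle between $Y$ and $x$ to be at least $1/4$. The probability of this tends to zero. The same argument applies to $\beta_t$, and integration of $\beta_s$ gives the claim for $\beta$.

3. For almost all fixed $(s,t)$, the integrals of $\beta,\beta_s,\beta_t,\beta_{st}$ over $\{v(x)\ge s\vee t\}$ are at most $st,t,s,1$ respectively, and tend to these values. Indeed, as functions of $x$, each of $\beta/(st)$, $\beta_s/t$, $\beta_t/s$ and $\beta_{st}$ is the density of a sum $Y+Y'$ of independent vectors. Here $Y$ is uniform on the ball $\{v\le s\}$ or on its boundary, and $Y'$ likewise with $t$. As $d\to\infty$, the ratio of $\|Y+Y'\|$ to either radius tends to $\sqrt2$ in probability.

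Since $\Lambda$ vanishes when $st=0$, integrating by parts in $s$ and in $t$ gives
$$\Omega=\int_0^\infty q(v)^2\Lambda(v,v,x_v)\,dv-2\iint_{s<v}q(s)q(v)\Lambda_s(s,v,x_v)\,ds\,dv+\iint q(s)q(t)K_d(s,t)\,ds\,dt .$$
Here $x_v$ is any point with $v(x_v)=v$, and
$$K_d(s,t)=e^{-s-t}\int_{v(x)\ge s\vee t}\Big\{e^\beta\big[(1-\beta_s)(1-\beta_t)+\beta_{st}\big]-1\Big\}dx .$$

In the first term, $\beta(v,v,x_v)=\epsilon_dv$ with $\epsilon_d\le(3/4)^{d/2}$, because the intersection lies in the ball of radius $\sqrt3\|x_v\|/2$ about $x_v/2$. Since $e^{\epsilon_dv}-1\le\epsilon_de^v$, this term lies between $0$ and $\epsilon_d\|q\|_Z^2$.

For the other two terms we use the following bound, valid for any kernel $K$:
$$\Big|\iint q(s)q(t)K(s,t)\,ds\,dt\Big|\le\|q\|_Z^2\Big(\iint K(s,t)^2e^{s+t}ds\,dt\Big)^{1/2}.\tag{13}$$
The kernel $\Lambda_s=e^{-s-v}\{1-e^\beta(1-\beta_s)\}$ is bounded in absolute value by $e^{-3(s+v)/4}$ by fact 1, and it tends to zero by fact 2. By (13) and dominated convergence, the second term is $o(1)\|q\|_Z^2$.

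Put $\Sigma=\beta+\beta_s+\beta_t+\beta_{st}$. The expression in braces in $K_d$ is bounded in absolute value by $e^\beta\Sigma$. By fact 2, it equals $\beta-\beta_s-\beta_t+\beta_{st}+o(1)\Sigma$. Facts 1 and 3 then give, almost everywhere,
$$|K_d(s,t)|\le(1+s)(1+t)e^{-3(s+t)/4},\qquad K_d(s,t)\to(s-1)(t-1)e^{-s-t}.$$
Apply (13) to the difference between $K_d$ and its limit. By dominated convergence, the third term is $\zeta^2+o(1)\|q\|_Z^2$. This proves (12). ∎

***Proof of Theorem 4.*** Constants in this proof are absolute. Let $\mathcal M$ be the span of $z^{a_1},\ldots,z^{a_J}$. Let $\delta_d$ be the distance from the function $z-2$ to $\mathcal M$ in $L^2(e^{-z}dz)$.

By Theorem 2, $\phi$ is valid exactly when $q\perp\mathcal M$. In that case (3) gives $b_\phi\le\delta_d\|q\|_Z$. Conversely, $C_c^\infty(0,\infty)\cap\mathcal M^\perp$ is dense in $\mathcal M^\perp$, because $\mathcal M$ has finite dimension. Every $q$ in this set with $\mathbb E[(Z-2)q(Z)]>0$ comes from the valid function $\phi(z)=\int_1^zq(t)\,dt/t$. So the supremum of $b_\phi/\|q\|_Z$ over valid functions equals $\delta_d$. By Lemma 5, for large $d$,
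$$\delta_d^2/8\le e_d^*\le4\delta_d^2.\tag{14}$$

We estimate $\delta_d$ through the classical Müntz problem on $(0,1)$; see Borwein and Erdélyi (1995). For $\lambda\in\{0,1\}$, let $R_\lambda(z)=z^\lambda-\sum_jr_jz^{a_j}$ be the residual of $z^\lambda$ after projection on $\mathcal M$ in $L^2(0,1)$. Put
$$\Pi_\lambda=\prod_{j=1}^J\frac{|\lambda-a_j|}{\lambda+a_j+1}\le1 .$$
Then
$$\int_0^1R_\lambda(z)z^sdz=\frac1{s+\lambda+1}-\sum_j\frac{r_j}{s+a_j+1}=\frac{\pm\Pi_\lambda}{s+\lambda+1}\prod_j\frac{s-a_j}{s+a_j+1}.\tag{15}$$
The last equality holds because this rational function vanishes at each $a_j$ and at infinity, and has residue one at $-\lambda-1$. Taking $s=\lambda$ gives $\int_0^1R_\lambda^2=\Pi_\lambda^2/(2\lambda+1)$.

Comparing sums with integrals, we obtain
$$\log\Pi_1=\frac d2\int_0^{1/2}\log\frac{1-a}{2+a}\,da+O(1)=\frac{5d}4\log\frac45+O(1),$$
$$\log\Pi_0=\frac d2\int_0^{1/2}\log\frac a{1+a}\,da+O(\log d)=\frac d4\log\frac4{27}+O(\log d).$$
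Since $4/27<(4/5)^5$, the ratio $\Pi_0/\Pi_1$ is exponentially small. Restricting the integral that defines $\delta_d$ to $(0,1)$ gives, for large $d$,
$$\delta_d\ge e^{-1/2}\big(\Pi_1/\sqrt3-2\Pi_0\big)\ge\Pi_1/4 .$$

For the upper bound, take residues at $s=-a_j-1$ in (15). Using $|\lambda-a_j|\ge2/d$ and $a_j+a_l+1\le2$, we get
$$\sum_{j=1}^J|r_j|\le\frac d2\,2^J\sum_{j=1}^J\frac{(d/2)^{J-1}}{(j-1)!\,(J-j)!}=\frac d2\,2^J\,\frac{d^{J-1}}{(J-1)!}\le e^{2d}.$$
Put $L=6d$. The function $L^\lambda R_\lambda(z/L)$ differs from $z^\lambda$ by an element of $\mathcal M$. For $z\ge L$ it is bounded in absolute value by $2e^{2d}z$. Its squared norm in $L^2(e^{-z}dz)$ is therefore at most
$$L^{2\lambda+1}\Pi_\lambda^2+4e^{4d}\int_L^\infty z^2e^{-z}dz\le L^{2\lambda+1}\Pi_\lambda^2+Cd^2e^{-2d}.$$
Hence $\delta_d^2\le C(d^3\Pi_1^2+d\,\Pi_0^2+d^2e^{-2d})\le Cd^3\Pi_1^2$. The theorem follows from (14). ∎

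***Proof of Theorem 5.*** Divide the $j$th equation in (5) by $m^{a_j}$. As $m\to\infty$, the coefficient matrix tends to $\big((l^{2/d})^j\big)_{j,l}$, which is a non-singular Vandermonde matrix. The right sides are $O(m^{-2/d})$. So for large $m$ the solution is unique, and $w_l=O(m^{-2/d})$.

Put $R_n=S_n^*-S_{-\log,n}$. Then
$$R_n(\theta)=\int\Big(\sum_{l=1}^J\frac{w_l}{lm}\sum_{i=1}^n\mathbf 1_{B_i^{(lm)}}(x)\Big)f_\theta(x)\,dx .$$
By Lemma 1, the expression in parentheses is bounded in absolute value by $\kappa_d\sum_l|w_l|$ for almost every $x$. This proves (a).

By (A2), the derivatives of $R_n$ up to order three are likewise $O(m^{-2/d})$, uniformly near $\theta_0$. In view of the proof of Theorem 1, $S_n^*$ satisfies the conditions of Lemma 4 with $b=1$. We now show that
$$\sqrt n\,\nabla S_n^*(\theta_0)=-L_n+o_p(1).\tag{16}$$

*Mean.* We have $\mathbb E(U_1^{(k)})^s=\Gamma(k+s)\Gamma(n)/\{\Gamma(k)\Gamma(n+s)\}$. By (7),
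$$\mathbb E\nabla S_n^*(\theta_0)=\sum_{j=1}^Jc_j\Big\{-\mathbb EU_1^{a_j}+\sum_{l=1}^J\frac{nw_l}{lm}\,\mathbb E\big(U_1^{(lm)}\big)^{1+a_j}\Big\}+O\big((m/n)^{1/2+\varepsilon}\big).$$
By (5), the expression in braces equals
$$\frac{\Gamma(1+a_j)\Gamma(n)}{\Gamma(n+a_j)}\Big(\frac n{n+a_j}-1\Big)=O(1/n).$$
Since $m=n^{o(1)}$, the mean is $o(n^{-1/2})$.

*Variance.* The gradient step in the proof of Theorem 1, with $q=-1$, shows that $\sqrt n\,\nabla S_{-\log,n}(\theta_0)+L_n$ has variance tending to zero. For $k=lm$, the coefficient of $w_l$ in $\sqrt n\,\nabla R_n(\theta_0)$ is $n^{-1/2}\sum_i(\psi+\tilde\psi)(X_i,U_i^{(k)})$, where
$$\psi(x,u)=\frac{nu}k\,g(x),\qquad\tilde\psi(x,u)=\frac{nu}k\{A_ug(x)-g(x)\}.$$
We apply Lemma 1 to each part. For $\psi$, we have $\mathbb E\psi_k^2\le C$ and
$$k^2\,\mathbb E(\psi_{k+1}-\psi_k)^2=n^2\,\mathbb E\big(U_1^{(k+1)}-U_1^{(k)}\big)^2\,\|g\|_2^2\le C .$$
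For $\tilde\psi$, Lemma 2 gives $k^2(\mathbb E\tilde\psi_k^2+\mathbb E\tilde\psi_{k+1}^2)\le Ck^2(k/n)^{2\varepsilon}\to0$. Each coefficient thus has bounded variance. So the variance of $\sqrt n\,\nabla R_n(\theta_0)$ is $O(m^{-4/d})$, and (16) follows.

Lemma 4 now gives
$$\sqrt n(\hat\theta_n^*-\theta_0)=I^{-1}L_n+o_p(1),\qquad T_n^*=L_n^tI^{-1}L_n+o_p(1).$$
By contiguity these expansions also hold under $\eta_n$, where $L_n\xrightarrow{d}N(I\Delta,I)$. This proves (b). ∎
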